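# Trimming the selected coefficients: a short proof of the maxiset theorem for thresholding rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autin, Freyermuth, and von Sachs (2012) determined the maxiset of every wavelet thresholding rule that has a large-deviation property and a sparsity property. We give a short proof of their theorem, under the same assumptions and for the same range of thresholds. The random set of selected coefficients is trimmed so that it always lies between two deterministic sets. A single estimate shows that this barely changes the risk, and both implications of the theorem then follow deterministically. The same estimate yields the results on combined rules and on their limitation. As an example, we use it to show that the combination of the Hard Tree and BlockShrink rules does not have the maxiset attributed to it.

**Keywords:** wavelet estimation; thresholding rules; maxisets; Besov spaces; two-sided risk bounds

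*AMS Subject Classifications*: 62G05, 62G20, 41A25, 42C40

## 1. Introduction

Wavelet procedures with the same minimax performance can behave quite differently on a given signal. One way to tell them apart, due to Cohen, DeVore, Kerkyacharian, and Picard (2001) and Kerkyacharian and Picard (2000), is to fix a rate and describe all the functions on which a procedure attains it. This set is the maxiset of the procedure. Building on Autin (2008b), Autin, Freyermuth, and von Sachs (2012, Theorem 4.6) computed it for a large class of keep-or-kill rules. That theorem is the basis of their method for combining rules. We refer to their paper as AFvS.

The only earlier proof that we know of in this generality is the original one. It treats the two implications separately, splits each into three terms, and applies the large-deviation assumption to three different sums. Two further terms and a fourth application give the limitation theorem of AFvS.

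In this paper we replace all these decompositions by one modification of the estimator. Let $\hat K_m$ be the set of coefficients that a rule selects from the data with threshold parameter $m$, and let $K_m$ be the set it would select from the true coefficients. The *trimmed* set

$$(\hat K_m\cup K_{2m})\cap K_{m/2}$$

lies between $K_{2m}$ and $K_{m/2}$ for every realisation of the noise. Its risk is therefore bounded above and below by set inclusion alone. The only probabilistic step is to show that trimming changes the risk by $O(\epsilon^2)$, where $\epsilon$ is the noise level. The converse implication then needs no probabilistic argument of its own, and neither does the limitation theorem.

Several ingredients come from earlier work. Comparing a threshold with its half and its double, and controlling rare events by the Cauchy–Schwarz inequality, are standard in the papers cited above. The geometric summation in Equation (A5) is that of Lemma A.1 of AFvS. Binev, Cohen, Dahmen, DeVore, and Temlyakov (2005) used unions and intersections of an empirical tree with deterministic trees to obtain upper bounds in regression. Autin, Le Pennec, Loubes, and Rivoirard (2010) characterised the maxisets of model selection by the decay of a deterministic quantity. Our contribution is to obtain a two-sided bound from one trimmed set, and to derive the results below from it.

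Sections 2 and 3 fix the model and the notion of maxiset. Section 4 states the theorem and the two-sided bound. Section 5 deals with combined rules, and Section 6 corrects the Block Tree example of AFvS. Proofs are collected in the appendix, where Sections A.1 and A.2 contain the entire proof of the main theorem.

## 2. Background of study

Let $\{\phi,\psi_i\}$ be a periodised, compactly supported orthonormal wavelet basis of $L_2([0,1])$. The index $i=(j,k)$ consists of a level $j\ge0$ and a position $0\le k<2^j$. A sum with a condition on $j$ runs over all indices $i$ whose level satisfies that condition. The unknown function is $f=\alpha\phi+\sum_i\theta_i\psi_i\in L_2([0,1])$, and we observe

$$\hat\alpha=\alpha+\epsilon\xi,\qquad \hat\theta_i=\theta_i+\epsilon\xi_i, \tag{1}$$

where $\xi$ and the $\xi_i$ are independent standard Gaussian variables. Throughout, $0<\epsilon<e^{-1}$.

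A finite set of indices $K$, random or not, defines the keep-or-kill estimator $\hat f_K=\hat\alpha\phi+\sum_{i\in K}\hat\theta_i\psi_i$. By Parseval's identity,

$$\|\hat f_K-f\|_2^2=\epsilon^2\xi^2+\ell(K),\qquad \ell(K):=\sum_{i\notin K}\theta_i^2+\epsilon^2\sum_{i\in K}\xi_i^2. \tag{2}$$

## 3. Maxiset approach

Fix $s>0$ and put

$$a=\frac{4s}{1+2s}\in(0,2),\qquad t_\epsilon=\epsilon\sqrt{\ln(\epsilon^{-1})}.$$

The map $\epsilon\mapsto t_\epsilon$ is an increasing bijection of $(0,e^{-1})$ onto itself. Since $t_\epsilon\ge\epsilon$,

$$\epsilon^2\le(mt_\epsilon)^a\qquad\text{for all } m\ge1. \tag{3}$$

A thresholding rule $\mu$ produces an estimator $\hat f_{\mu,m}$ for each threshold $mt_\epsilon$ (see Definition 4.1). As in AFvS, the rate is required to hold uniformly over a half-line of values of $m$. For $m'\ge1$, the *maxiset* of $\mu$ is thus

$$MS(\mu,m')=\Big\{f:\ \sup_{m\ge2m'}\ \sup_{0<\epsilon<e^{-1}}(mt_\epsilon)^{-a}\,\mathbb E\|\hat f_{\mu,m}-f\|_2^2<\infty\Big\}.$$

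For Hard thresholding, Kerkyacharian and Picard (2000) identified the maxiset with the intersection of a Besov space and a weak Besov space. Autin (2008a) obtained a description of the same form for the Hard Tree rule. The next section gives the general statement.

## 4. Maxiset properties of thresholding rules

For $\lambda>0$, let $j_\lambda$ be the integer defined by $2^{-j_\lambda}\le\lambda^2<2^{1-j_\lambda}$. Fewer than $2\lambda^{-2}$ indices have level $j<j_\lambda$.

### 4.1. *Noisy and noise-free selections*

**Definition 4.1.** A *thresholding rule* $\mu$ is a family of non-negative measurable scores $\mu_i(m,t,x)$, defined for $m>0$, $0<t<e^{-1}$ and real sequences $x$, and nonincreasing in $m$. Its estimators are $\hat f_{\mu,m}=\hat f_{\hat K_m}$, where

$$\hat K_m=\{i:\ j<j_{mt_\epsilon},\ \mu_i(m,t_\epsilon,\hat\theta)>mt_\epsilon\}.$$

We also apply the rule to the true coefficients and record the energy it discards:

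$$K_m=\{i:\ j<j_{mt_\epsilon},\ \mu_i(m,t_\epsilon,\theta)>mt_\epsilon\},\qquad D_m=\sum_{i\notin K_m}\theta_i^2 .$$

These objects are deterministic, and their dependence on $\epsilon$ is left implicit. When $m$ grows, the threshold rises while neither the scores nor the level cut-off increase. Hence the sets $K_m$ are nonincreasing in $m$.

### 4.2. *Maxiset results*

The next four definitions are those of AFvS.

**Definition 4.2.** For $0<u<1$, the Besov space $\mathcal B^u_{2,\infty}$ consists of the functions $f$ with

$$\sup_{J\ge0}\,2^{2Ju}\sum_{j\ge J}\theta_i^2<\infty .$$

**Definition 4.3.** For $m'\ge1$ and $0<r<2$, the space $W_{\mu,m'}(r)$ consists of the functions $f$ with

$$\sup_{m\ge m'}\ \sup_{0<t<e^{-1}}(mt)^{r-2}\sum_i\theta_i^2\,\mathbf 1\{\mu_i(m,t,\theta)\le mt\}<\infty .$$

**Definition 4.4.** The rule $\mu$ has the *large-deviation property* (LD-property) if each $\nu>0$ admits a constant $m_{\mu,\nu}\ge1$ such that, in model (1), for all $m\ge m_{\mu,\nu}$ and all $i$, $\theta$, $\epsilon$,

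$$\mathbb P\big(|\mu_i(m,t_\epsilon,\hat\theta)-\mu_i(m,t_\epsilon,\theta)|>m_{\mu,\nu}t_\epsilon\big)\le\epsilon^\nu/2 .$$

**Definition 4.5.** The rule $\mu$ has the *sparsity property* (S-property) if, for some constant $C_\mu$ and all $m$, $\theta$, $\epsilon$,

$$\sum_{j<j_{mt_\epsilon}}\mathbf 1\Big\{\mu_i(m,t_\epsilon,\theta)>\frac{mt_\epsilon}2\Big\}\le C_\mu\ln(\epsilon^{-1})\sum_{n\ge0}(2^nmt_\epsilon)^{-2}\sum_i\theta_i^2\,\mathbf 1\{\mu_i(m,t_\epsilon,\theta)\le2^nmt_\epsilon\}.$$

**Theorem 4.6** (AFvS, Theorem 4.6). *Let $s>0$, and let $\mu$ be a thresholding rule with the LD- and S-properties. For every $m'\ge m_{\mu,4}$,*

$$MS(\mu,m')=\mathcal G_{\mu,m'},\qquad\text{where}\quad \mathcal G_{\mu,m'}:=\mathcal B^{s/(1+2s)}_{2,\infty}\cap W_{\mu,m'}\big(2/(1+2s)\big).$$

We deduce the theorem from the following bound, which involves no rate, no functional space and no sparsity assumption.

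**Proposition 4.7.** *Let $\mu$ have the LD-property, and put $c_f=2+\|f\|_2^2$. For all $m\ge2m_{\mu,4}$ and all $\epsilon$,*

$$D_{m/2}+\epsilon^2|K_{2m}|-c_f\epsilon^2\ \le\ \mathbb E\|\hat f_{\mu,m}-f\|_2^2\ \le\ D_{2m}+\epsilon^2|K_{m/2}|+c_f\epsilon^2. \tag{4}$$

*Remark 1.* Membership of $\mathcal G_{\mu,m'}$ says exactly that $D_m$ decays at the prescribed rate. The S-property passes this rate on to $\epsilon^2|K_m|$. The two inclusions of Theorem 4.6 are therefore the two sides of (4).

## 5. Combining thresholding rules

### 5.1. *The maximum of two rules*

The next statement contains Proposition 5.1 and Corollary 5.2 of AFvS. Its short derivation from Theorem 4.6 is theirs, and we include it for completeness.

**Corollary 5.1.** *Let $\mu^{(1)}$ and $\mu^{(2)}$ have the LD-property, and let $\mu=\max(\mu^{(1)},\mu^{(2)})$. Then $\mu$ has the LD-property with $m_{\mu,\nu}=\max(m_{\mu^{(1)},\nu+1},m_{\mu^{(2)},\nu+1})$, and*

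$$\mathcal G_{\mu,m'}\supset\mathcal G_{\mu^{(1)},m'}\cup\mathcal G_{\mu^{(2)},m'}\qquad\text{for all } m'\ge1 .$$

*If $\mu$ has the S-property and $m'\ge m_{\mu,4}$, then $MS(\mu,m')=\mathcal G_{\mu,m'}$.*

### 5.2. *Limitation of the method*

The lower bound in (4) also limits the number of large coefficients that a well-estimated function can have.

**Corollary 5.2.** *Let $\mu$ have the LD-property and let $m'\ge m_{\mu,4}$. Every $f\in MS(\mu,m')$ belongs to $\mathcal B^{s/(1+2s)}_{2,\infty}$ and satisfies*

$$\sup_{0<\epsilon<e^{-1}}t_\epsilon^{-a}\,\epsilon^2\,\big|\{i:|\theta_i|>\epsilon\}\big|<\infty .$$

This contains Theorem 5.4 of AFvS. After the substitution $\lambda=4m't_\epsilon$, their conclusion counts only the indices with $|\theta_i|>\lambda$ and $j\le j_\lambda+1$. They also assume that the rule is cautious, meaning $\mu_i(m,t,x)\ge|x_i|$, which is not needed here.

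## 6. Example: the Block Tree rule

Arrange the indices in the dyadic tree where $(j,k)$ has children $(j+1,2k)$ and $(j+1,2k+1)$. Let $\mathcal T_i(\lambda)$ consist of $i$ and its descendants of level less than $j_\lambda$. Cut each level into consecutive blocks of length $L=\lceil\ln(\epsilon^{-1})\rceil$, the last block being possibly shorter, and let $\mathcal P_i(\epsilon)$ be the block containing $i$. The Hard Tree, BlockShrink and Block Tree rules are

$$\mu^{\rm T}_i(m,t_\epsilon,x)=\max_{i'\in\mathcal T_i(mt_\epsilon)}|x_{i'}|,\qquad \mu^{\rm B}_i(m,t_\epsilon,x)=\Big(\sum_{i'\in\mathcal P_i(\epsilon)}x_{i'}^2\Big)^{1/2},\qquad \mu^{\rm BT}=\max(\mu^{\rm T},\mu^{\rm B}).$$

All three have the LD-property (see Section A.4). AFvS state without proof that $\mu^{\rm BT}$ has the S-property, and conclude in their Corollary 6.1 that its maxiset is $\mathcal G_{\mu^{\rm BT},m'}$. Proposition 4.7 shows that this is not so.

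**Proposition 6.1.** *For every $s>0$ there is a function $f$ with the following properties.*

(a) *$f\in\mathcal G_{\mu^{\rm T},m'}\subset\mathcal G_{\mu^{\rm BT},m'}$ for all $m'\ge1$, and $f\in MS(\mu^{\rm T},m')$ for all $m'\ge m_{\mu^{\rm T},4}$.*

(b) *For every $m\ge2m_{\mu^{\rm BT},4}$,*

$$\limsup_{\epsilon\to0}\ \frac{\mathbb E\|\hat f_{\mu^{\rm BT},m}-f\|_2^2}{(mt_\epsilon)^a\,(\ln\epsilon^{-1})^{a/2}}>0 .$$

The function consists of long, well-separated paths in the tree, each ending in a large coefficient. The tree score keeps every such path, so little energy is discarded. The block score then adds a block of almost pure noise at every node of every path.

*Remark 2.* By Theorem 4.6, the rule $\mu^{\rm BT}$ cannot have the S-property. This does not affect Theorem 4.6 or Corollary 5.2 of AFvS, where that property is an assumption. The loss exhibited here is logarithmic and asymptotic, so it does not conflict with their simulations.

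## A. Appendix

We write $X\lesssim Y$ when $X\le CY$ for a constant $C$ that depends on neither $m$ nor $\epsilon$.

### A.1. *Proof of Proposition 4.7*

Put $\lambda=mt_\epsilon$ and $\tilde K=(\hat K_m\cup K_{2m})\cap K_{m/2}$. Since $K_{2m}\subset\tilde K\subset K_{m/2}$, the definition of $\ell$ in (2) gives

$$D_{m/2}+\epsilon^2|K_{2m}|\ \le\ \mathbb E\,\ell(\tilde K)\ \le\ D_{2m}+\epsilon^2|K_{m/2}|. \tag{A1}$$

It remains to bound the cost of trimming. An index $i$ on which $\hat K_m$ and $\tilde K$ differ has level $j<j_\lambda$, and is of one of two kinds:

- if $i\in\hat K_m\setminus K_{m/2}$, then $\mu_i(m,t_\epsilon,\hat\theta)>\lambda$ and $\mu_i(m,t_\epsilon,\theta)\le\mu_i(m/2,t_\epsilon,\theta)\le\lambda/2$;
- if $i\in K_{2m}\setminus\hat K_m$, then $\mu_i(m,t_\epsilon,\hat\theta)\le\lambda$ and $\mu_i(m,t_\epsilon,\theta)\ge\mu_i(2m,t_\epsilon,\theta)>2\lambda$.

In both cases the noise has moved the score by more than $\lambda/2\ge m_{\mu,4}t_\epsilon$. By the LD-property, the event $E_i$ that the two sets differ at $i$ has probability at most $\epsilon^4/2$.

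Adding or removing $i$ changes $\ell$ by at most $\theta_i^2+\epsilon^2\xi_i^2$. As $m\ge2$, fewer than $2\lambda^{-2}\le\epsilon^{-2}/2$ indices have level $j<j_\lambda$. The Cauchy–Schwarz inequality and $\mathbb E\xi_i^4=3$ give

$$\mathbb E\,|\ell(\hat K_m)-\ell(\tilde K)|\le\sum_{j<j_\lambda}\Big(\theta_i^2\,\mathbb P(E_i)+\epsilon^2\sqrt{3\,\mathbb P(E_i)}\Big)\le(\|f\|_2^2+1)\,\epsilon^2. \tag{A2}$$

The risk equals $\epsilon^2+\mathbb E\,\ell(\hat K_m)$, so (A1) and (A2) prove (4). ∎

### A.2. *Proof of Theorem 4.6*

We first restate the definitions as

$$f\in\mathcal G_{\mu,m'}\iff D_m\lesssim(mt_\epsilon)^a\quad\text{for all } m\ge m'\text{ and all }\epsilon. \tag{A3}$$

Indeed, with $\lambda=mt_\epsilon$, the energy $D_m$ lies between the maximum and the sum of

$$\sum_{j\ge j_\lambda}\theta_i^2\qquad\text{and}\qquad\sum_i\theta_i^2\,\mathbf 1\{\mu_i(m,t_\epsilon,\theta)\le\lambda\}. \tag{A4}$$

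Here $\lambda$ takes every positive value, and $\lambda^2$ is within a factor $2$ of $2^{-j_\lambda}$. So the first quantity is $\lesssim\lambda^a$ exactly when $f\in\mathcal B^{a/4}_{2,\infty}$; the values $\lambda\ge1$ impose nothing, since $f\in L_2$. As $t_\epsilon$ ranges over $(0,e^{-1})$, the second quantity is $\lesssim\lambda^a$ exactly when $f\in W_{\mu,m'}(2-a)$. This is (A3), because $a/4=s/(1+2s)$ and $2-a=2/(1+2s)$.

($\subset$) Let $f\in MS(\mu,m')$. The lower bound in (4), together with (3), gives $D_{m/2}\lesssim(mt_\epsilon)^a$ for all $m\ge2m'$. By (A3), $f\in\mathcal G_{\mu,m'}$.

($\supset$) Let $f\in\mathcal G_{\mu,m'}$ and $m\ge m'$. In Definition 4.5, the left-hand side is at least $|K_m|$. The inner sum on the right is at most $D_{2^nm}$, since $\mu_i(2^nm,t_\epsilon,\theta)\le\mu_i(m,t_\epsilon,\theta)$. Using $\epsilon^2\ln(\epsilon^{-1})=t_\epsilon^2$, then (A3), $m\ge1$ and $a<2$, we get

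$$\epsilon^2|K_m|\le\frac{C_\mu}{m^2}\sum_{n\ge0}4^{-n}D_{2^nm}\lesssim(mt_\epsilon)^a\sum_{n\ge0}2^{n(a-2)}\lesssim(mt_\epsilon)^a. \tag{A5}$$

For $m\ge2m'$, the three terms of the upper bound in (4) are now $\lesssim(mt_\epsilon)^a$, by (A3), (A5) and (3) respectively. Hence $f\in MS(\mu,m')$. ∎

### A.3. *Proofs of Corollaries 5.1 and 5.2*

*Corollary 5.1.* The maximum of two rules is again non-negative and nonincreasing in $m$. If the noise moves it by more than $m_{\mu,\nu}t_\epsilon$, then it moves one of the two scores by more than that amount. For $m\ge m_{\mu,\nu}$, this has probability at most $\epsilon^{\nu+1}\le\epsilon^\nu/2$, which is the LD-property. Raising the scores can only decrease the sum in Definition 4.3, which gives the inclusion. The last assertion is Theorem 4.6. ∎

*Corollary 5.2.* The inclusion $MS(\mu,m')\subset\mathcal G_{\mu,m'}$ was proved without the S-property, so $f$ lies in the Besov space. Counting separately the indices inside and outside $K_{4m'}$, we have

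$$\epsilon^2\,\big|\{i:|\theta_i|>\epsilon\}\big|\le\epsilon^2|K_{4m'}|+D_{4m'}.$$

Both terms are $\lesssim t_\epsilon^a$, by (3) and the lower bound in (4) at $m=2m'$ and $m=8m'$ respectively. ∎

### A.4. *Proof of Proposition 6.1*

*The LD-property.* The scores $\mu^{\rm T}_i$ and $\mu^{\rm B}_i$ are seminorms in $x$. The noise therefore moves each of them by at most $\epsilon$ times its value at $(\xi_{i'})_{i'}$. Let $m\ge1$, so that $|\mathcal T_i(mt_\epsilon)|\le2\epsilon^{-2}$.

By a union bound and the Gaussian tail bound, the tree score moves by more than $Mt_\epsilon$ with probability at most $4\epsilon^{M^2/2-2}$. By Markov's inequality and $\mathbb Ee^{\xi^2/4}=\sqrt2$, the block score does so with probability at most $2^{L/2}\epsilon^{M^2/4}\le\epsilon^{M^2/4-1}$. Both bounds are at most $\epsilon^\nu/2$ once $M$ is large enough in terms of $\nu$. Corollary 5.1 then covers $\mu^{\rm BT}$.

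*Construction.* Let $\rho=1-a/2\in(0,1)$. For $J\in\{1,2,4,8,\dots\}$, put

$$A_J=2^{-J/2},\qquad p_J=\lfloor\rho J\rfloor,\qquad q_J=\lceil(1+\rho)J/2\rceil,$$

$$S_J=\{(j,h2^{j-p_J}):\ q_J\le j\le J,\ 0\le h<2^{p_J}\}.$$

The set $S_J$ consists of $2^{p_J}\le A_J^{-2\rho}$ descending paths that end at level $J$. Since $q_J>J/2$, the sets $S_J$ occupy disjoint ranges of levels. Let $\theta_i=A_J$ at the ends of the paths of $S_J$, and $\theta_i=A_J/\sqrt J$ at their other nodes. All remaining coefficients of $f$ are zero. The energy on $S_J$ is at most $2A_J^{2-2\rho}=2A_J^a$, so $f\in L_2$.

*Proof of* (a). Consider the Hard Tree rule, with $m\ge1$ and $\lambda=mt_\epsilon$. If $A_J>\lambda$, then $J<j_\lambda$ and every node of $S_J$ has score at least $A_J$, so $S_J\subset K_m$. Therefore

$$D_m\le2\sum_{J:\,A_J\le\lambda}A_J^a\lesssim\lambda^a .$$

The equivalence (A3) holds for any rule and any $m'\ge1$. With Corollary 5.1, it gives $f\in\mathcal G_{\mu^{\rm T},m'}\subset\mathcal G_{\mu^{\rm BT},m'}$.

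Every index of $K_m$ lies between the root and the end of a path of some $S_J$ with $A_J>\lambda$. Such a branch has $J+1\le4\ln(\epsilon^{-1})$ nodes, because $A_J>\epsilon$. Thus

$$\epsilon^2|K_m|\le4t_\epsilon^2\sum_{J:\,A_J>\lambda}A_J^{-2\rho}\lesssim\lambda^{2-2\rho}=\lambda^a .$$

The upper bound in (4) now shows that $f\in MS(\mu^{\rm T},m')$ for $m'\ge m_{\mu^{\rm T},4}$.

*Proof of* (b). Consider the Block Tree rule with $m$ fixed. For large $J$, define $\epsilon$ by $4mt_\epsilon=A_J/\sqrt J$. Then $\ln(\epsilon^{-1})/J\to(\ln2)/2$ as $J\to\infty$.

Since $2mt_\epsilon<A_J/\sqrt J\le A_J$, we have $J<j_{2mt_\epsilon}$, and every block that meets $S_J$ is contained in $K_{2m}$. On level $j$, the positions of $S_J$ are separated from one another, and from $2^j$, by at least $2^{j-p_J}\ge2^{(1-\rho)J/2}$. This exceeds $L$ for large $J$, so the nodes of $S_J$ lie in distinct blocks of full length.

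Moreover, $|S_J|=2^{p_J}(J-q_J+1)\ge cJA_J^{-2\rho}$ with $c=(1-\rho)/4$. Hence

$$\epsilon^2|K_{2m}|\ \ge\ \epsilon^2L\,|S_J|\ \ge\ c\,t_\epsilon^2JA_J^{-2\rho}\ =\ \frac{c}{16m^2}\,A_J^a\ =\ \frac{c}{16m^2}\,J^{a/2}(4mt_\epsilon)^a .$$

The lower bound in (4), together with (3), proves (b) along this sequence of noise levels. ∎
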